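# Betting with a Bank of Simulators: How Narrow Can a Performance Certificate Be?

Claude

*Autonomous unpublished manuscript*

**Abstract.** An operator is about to certify the success rate of a robot and holds $K$ simulators, with distinct predictions in $[1/4,3/4]$. The certificate must be anytime valid at level $\alpha\le1/10$ whatever the real rate is, and it should be narrow whenever one of the simulators is right. This paper determines how narrow it can be. Tightness is the median width in standard errors, in the worst case over simulators and rounds. There are three contributions. (i) For every bank, horizon and such level, the optimal width lies between $\Gamma$ and $\Gamma+O(\sqrt{\Gamma+1})$, where $\Gamma$ is defined by weighted binary trees. The lower bound holds for all methods, and a betting algorithm attains the upper bound. (ii) For fixed $\alpha$, the optimum lies asymptotically between $\sqrt{2\log N}$ and $\sqrt{2\log N}+\sqrt{2\log\log K}$, where $N$ counts the distance scales in the bank. Both ends are attained. (iii) For fixed $\alpha$ and an unlimited horizon, the best, the evenly spaced and the worst banks have optimal widths asymptotic to $\sqrt{2\log\log K}$, $2\sqrt{2\log\log K}$ and $\sqrt{2\log K}$.

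**Notation:** Let $I=[1/4,3/4]$ and $\sigma_\theta=\sqrt{\theta(1-\theta)}$. Under $\mathbb P_\theta$, outcomes are i.i.d. Bernoulli$(\theta)$. The closed interval hull of $A$ is $\operatorname{hull}(A)$, and $|J|$ is the length of an interval $J$. The letters $c,C$ denote positive absolute constants.

## I. Introduction

Chen and Weng [1] use a bank of simulators to place bets on real robot trials, and they turn the resulting wealth into a confidence sequence. Their tightness guarantees bound the wealth regret against an oracle. From these bounds they draw design advice, such as using a dense bank when little is known about the robot. Regret bounds do not say how narrow the certificate could be, or whether another method would get more from the same bank. **This paper finds the best width that a given bank of success rates permits, up to a lower-order term.**

Formally, the real outcomes $y_1,y_2,\ldots\in[0,1]$ are i.i.d. with mean $\mu^*$ and running average $\hat\mu_t$. Fix $0<\alpha\le1/10$ and a horizon $T\in\mathbb N\cup\{\infty\}$. A *certificate* is a sequence of intervals $\mathcal C_t$ computed from $y_1,\ldots,y_t$ and independent randomness, which may include simulator rollouts. It is *valid* if, for every outcome distribution,

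$$\mathbb P(\mu^*\in\mathcal C_t\text{ for all }t\le T)\ge1-\alpha. \tag{1}$$

A *bank* is a nonempty finite set $B\subset I$ of $K$ simulated success rates. For a binary task these determine the simulated distributions. A certificate has *width factor* $w$ on $B$ if

$$\mathbb P_\theta\big(|\mathcal C_t|\le w\sigma_\theta/\sqrt t\big)\ge\tfrac12\qquad\text{for all }\theta\in B,\ t\le T. \tag{2}$$

Let $W_T(B)$ be the infimum of $w$ over valid certificates. The algorithm of [1] is one of the competitors, under any choice of hyperparameters.

### A. Limits on Certificates (without Simulators)

Standard confidence sequences attain the factor $(2+o(1))\sqrt{2\log\log t}$ [2]. The need for an iterated logarithm goes back to Farrell [3]. Duchi and Haque [4] prove it, up to constants, by descending through a Cantor set of parameters. Shekhar and Ramdas [5] give lower bounds at each fixed distribution.

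For a test of a *single* candidate mean, the cost of not knowing the scale of the alternative is understood. It was determined up to constants in [6], [7]. Orabona [8] obtains its sharp leading term over a range of scales as $\alpha\to0$, together with expected times for betting certificates to reach a given width. Lemma 1 below uses the idea, found in [6], [7], that rejections at different time scales draw on one error budget.

### B. Limits on Certificates (with Simulators)

Pratt [9] showed that one prior guess can shorten a fixed-sample interval. With many guesses and continuous monitoring, the guesses compete for the error budget of each candidate mean.

This problem does not reduce to the single-candidate results. An interval of prescribed width can be shifted to spare a candidate on its left at the expense of one on its right, and the choice recurs for every simulator and round. To our knowledge, no earlier work determines the optimal width for an arbitrary bank. We do so by adapting Littlestone's mistake trees, standard optimal algorithm and halving argument from online learning [10].

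## II. Main Method

Section II-A defines the trees that obstruct a narrow certificate. Section II-B gives an algorithm that succeeds when no such tree exists, and Section II-C states the matching bounds. All proofs are in the supplementary material.

### A. The price of excluding a candidate

For $\theta\in I$ and $\mu\in(0,1)$, write

$$d(\theta,\mu)=\theta\log\frac\theta\mu+(1-\theta)\log\frac{1-\theta}{1-\mu},\qquad \ell(\theta,\mu)=\log\frac{\theta(1-\mu)}{\mu(1-\theta)},$$

and define the *price*

$$p_t(\theta,\mu)=\exp\big(-t\,d(\theta,\mu)-13\sqrt t\,|\ell(\theta,\mu)|\big).$$

Let $\tau_\mu$ be the first round $t\le T$ with $\mu\notin\mathcal C_t$, or $\infty$ if there is none.

**Lemma 1** [Price of an exclusion]. *Suppose (1) holds for all Bernoulli distributions. Let $\theta\in I$, $\mu\in(0,1)$ and $t\le T$. If $\mathbb P_\theta(\tau_\mu\le t)\ge1/4$, then*

$$p_t(\theta,\mu)\le\tfrac12\,\mathbb E_\mu\big[(\tau_\mu/t)\mathbf 1\{\tau_\mu\le t\}\big].$$

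A *$w$-tree* is a finite rooted tree in which every internal node has a left and a right child. Each leaf is a candidate $\mu\in(0,1)$. Each internal node $v$ carries a simulator $\theta_v\in B$ and a round $t_v\le T$. Two conditions are required:

1. Every leaf on the right of $v$ exceeds every leaf on its left by at least $w\sigma_{\theta_v}/\sqrt{t_v}$.
2. The round at least doubles from an internal node to an internal child.

The cost of a leaf is

$$\operatorname{cost}(\mu)=\sum_{v\text{ ancestor of }\mu}p_{t_v}(\theta_v,\mu).$$

The tree is an *obstruction* if every leaf costs more than $\alpha$. Define

$$\Gamma_T(B)=\sup\{w>0:\text{some $w$-tree is an obstruction}\}.$$

This number is finite, as Supplement E shows. At each node, a certificate narrower than $w$ must give up one side. In an obstruction, every sequence of such choices overspends the budget of some candidate.

### B. The betting algorithm and its coverage

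Suppose an interval $J(\theta,s)$ is planned for simulator $\theta$ at round $s$. Say that $\theta$ *charges* $\mu$ at round $s$ if $\mu\notin J(\theta,s)$ and $|\mu-\theta|\le w/\sqrt s$. Put

$$a_s(\mu)=\tfrac12\max\{p_s(\theta,\mu):\theta\text{ charges }\mu\text{ at round }s\},$$

with $\max\emptyset=0$. Throughout, $w_0$ is a sufficiently large absolute constant.

**Lemma 2** [An affordable plan]. *Let $w>\Gamma_T(B)$ and $w\ge w_0$. Let $s_1,s_2,\ldots\le T$ be a finite or infinite sequence of rounds with $s_{i+1}\ge w^6s_i$. There are closed intervals $J(\theta,s)$, for $\theta\in B$ and $s$ in this sequence, such that*

$$\big[\theta-\sqrt{w/s},\ \theta+\sqrt{w/s}\big]\subset J(\theta,s),\qquad |J(\theta,s)|\le\frac{w\sigma_\theta+3\sqrt w}{\sqrt s}, \tag{3}$$

*and $\sum_i a_{s_i}(\mu)\le\alpha$ for every $\mu\in(0,1)$.*

**Algorithm 1: Betting with candidate-specific trust**

1. Set $w=\Gamma_T(B)+w_0$ and $G=\{\lceil(1+1/w)^j\rceil:j\ge0\}\cap[1,T]$.
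2. Label each round of $G$ by its least $j$. Apply Lemma 2 to each residue class of labels modulo $\lfloor w^2\rfloor$.
3. For each $\mu$, each $s\in G$ and each side of $\mu$, give capital $a_s(\mu)/(2w^2\alpha)$ to the nearest simulator on that side that charges $\mu$ at round $s$, if one exists. Let $\pi_\theta(\mu)$ be the total that $\theta$ receives.
4. At round $t$, compute
$$M_t(\mu)=\sum_{\theta\in B}\pi_\theta(\mu)\prod_{i\le t}\Big(1+\frac{\theta-\mu}{\mu(1-\mu)}(y_i-\mu)\Big).$$
5. Output $\mathcal C_t=\operatorname{hull}\big(\{\hat\mu_t\}\cup\{\mu\in(0,1):M_t(\mu)<1/\alpha\}\big)$.

The wealth is a mixture of Kelly bets of the usual form [11]. In [1], all candidates share one vector of trust weights. Here each candidate has its own, chosen from the geometry of the bank.

**Proposition 1** [Coverage]. *Algorithm 1 is well defined and satisfies (1) for every distribution on $[0,1]$.*

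### C. The tightness guarantee

#### 1) The optimal width of every bank

**Theorem 1** [Matching bounds]. *For every bank $B\subset I$, horizon $T$ and level $\alpha\le1/10$, with $\Gamma=\Gamma_T(B)$,*

$$\Gamma\le W_T(B)\le\Gamma+C\sqrt{\Gamma+1}.$$

*The lower bound holds even if validity is required only for Bernoulli outcomes. The upper bound is attained by Algorithm 1, which satisfies, for all $\theta\in B$ and $t\le T$,*

$$|\hat\mu_t-\theta|\le\frac3{\sqrt t}\quad\Longrightarrow\quad|\mathcal C_t|\le\big(\Gamma+C\sqrt{\Gamma+1}\big)\frac{\sigma_\theta}{\sqrt t}. \tag{4}$$

By Hoeffding's inequality, the condition in (4) has probability above $0.999$ under every distribution on $[0,1]$ with $|\mu^*-\theta|\le1/\sqrt t$. The upper bound therefore tolerates non-binary outcomes and a sim-to-real gap of that size.

#### 2) Explicit bounds from the scales of the bank

A *chain* of length $m$ consists of $x,\theta_1,\ldots,\theta_m\in B$ whose distances $r_i=|\theta_i-x|$ are positive and satisfy $r_{i+1}\le r_i/2$ and $r_m\ge T^{-1/2}$. Let $N$ be the greatest length of a chain.

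The *balance* $\beta\in[1,2]$ is the least $\beta\ge1$ such that

$$x'-x\le\beta\max(\theta-x,\ x'-\theta)\qquad\text{for all }x\le\theta\le x'\text{ in }B.$$

It equals 2 when some simulator lies midway between two others.

**Theorem 2** [Counting scales]. *Fix $\alpha\le1/10$. Uniformly over banks in $I$ and horizons, as $N\to\infty$,*

$$(1-o(1))\sqrt{2\log N}\le W_T(B)\le(1+o(1))\min\Big\{\beta\sqrt{2\log N},\ \sqrt{2\log N}+\sqrt{2\log\log K}\Big\}.$$

**Remark 1** [Good banks under Theorem 2]. The number of scales determines the optimal width within an asymptotic factor of two. It determines the leading constant too when $\beta\to1$ or $\log N\gg\log\log K$. A good bank thus has few scales and no nearly symmetric triples. A sequence of refinements that converges geometrically to one prediction is expensive, because every refinement adds a scale.

## III. Examples

The following constructions show that Theorem 2 is sharp and identify the extreme banks.

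**Theorem 3** [Extremal banks]. *Fix $\alpha\le1/10$. All banks lie in $I$.*

*(a) Let $T=\infty$ and $\gamma\ge1$. There are two sequences of banks, each with $K\to\infty$ and $N=(\log K)^{\gamma+o(1)}$, for which respectively*

$$W_\infty\sim\sqrt{2\log N}\qquad\text{and}\qquad W_\infty\sim\sqrt{2\log N}+\sqrt{2\log\log K}.$$

*(b) If every point of $I$ is within $1/H$ of $B$ and $T\ge H^2$, then $W_T(B)\ge(2-o(1))\sqrt{2\log\log H}$ as $H\to\infty$.*

*(c) As $K\to\infty$, the optimal widths are as follows.*

| Bank of $K$ distinct rates | $W_\infty$, up to a factor $1+o(1)$ |
|---|---|
| Best | $\sqrt{2\log\log K}$ |
| Evenly spaced across $I$ | $2\sqrt{2\log\log K}$ |
| Worst | $\sqrt{2\log K}$ |

**Remark 2** [Dense banks]. Suppose a bank covers $I$ to within $T^{-\epsilon}$, for a fixed $\epsilon>0$. By (b), no method has a width factor below $(2-o(1))\sqrt{2\log\log T}$ on it. This is already attainable without simulators [2]. Under criterion (2), such a bank gives no first-order gain, even when it contains the real distribution. This asymptotic statement does not conflict with the small-sample gains measured in [1].

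**Corollary 1** [Where the fixed-sample rate is possible]. *Fix $\alpha\le1/10$ and $T=\infty$. The largest number of rates in $I$ at which one valid certificate can have width factor $w$ is*

$$\exp\exp\big((\tfrac12+o(1))w^2\big)\qquad(w\to\infty).$$

*A set $S\subset I$ admits a valid certificate with a finite width factor at each of its points if and only if $S$ is countable.*

Countability results of a similar kind are known for superefficient point estimators; see Vovk [12].

## IV. Future Work

The constants in Theorem 1 are too large to be informative at a few dozen trials, and we have not studied the cost of computing the plan. The optimal width also remains to be found for rare events, and for non-binary simulators whose variances carry additional information.

# Supplementary Material: Proofs

For $\theta\in I$ and $\mu\in(0,1)$, abbreviate $d=d(\theta,\mu)$ and $\ell=\ell(\theta,\mu)$. We use $\sqrt3/4\le\sigma_\theta\le1/2$ and

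$$2(\theta-\mu)^2\le d\le\ell^2/8,\qquad|\ell|\,|\theta-\mu|\le4d. \tag{5}$$

The first inequality is Pinsker's. The second holds because $d$ is a Bregman divergence of $\log(1+e^x)$, whose second derivative is at most $1/4$. The third follows from $\ell\cdot(\theta-\mu)=d+d(\mu,\theta)$ and $d(\mu,\theta)\le(\theta-\mu)^2/\sigma_\theta^2\le8d/3$.

## A. Proof of Lemma 1

**Step 1: Exclusion is unlikely to happen early.** Write $\tau=\tau_\mu$ and $x=\sqrt t\,|\ell|$. By Pinsker's inequality and (5), the total variation distance between $\mathbb P_\theta$ and $\mathbb P_\mu$ over $s$ rounds is at most

$$\sqrt{sd/2}\le(x/4)\sqrt{s/t}.$$

Independent randomness does not change this bound. Since $\mathbb P_\mu(\tau<\infty)\le0.1$, taking $s=t$ gives $x\ge0.6$. Taking $s=\lfloor t/(25x^2)\rfloor$ gives $\mathbb P_\theta(\tau\le s)\le0.15$. Hence the event $E=\{t/(25x^2)<\tau\le t\}$ has $\mathbb P_\theta(E)\ge0.1$.

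**Step 2: Change the measure.** Under $\mathbb P_\theta$, the log-likelihood ratio of $t$ outcomes has mean $td$ and standard deviation at most $x/2$. By Chebyshev's inequality, it exceeds $td+3x$ with probability at most $1/36$. Thus

$$\mathbb P_\mu(E)\ge\big(\tfrac1{10}-\tfrac1{36}\big)e^{-td-3x}\ge\tfrac1{14}e^{-td-3x}.$$

On $E$ we have $\tau/t>1/(25x^2)$, so

$$\mathbb E_\mu\big[(\tau/t)\mathbf 1\{\tau\le t\}\big]\ge\frac{e^{-td-3x}}{350x^2}\ge2e^{-td-13x}.$$

The last step uses $e^{10x}\ge700x^2$ for $x\ge0.6$. ∎

## B. Proof of Lemma 2

**Step 1: Define the invariant.** An *$i$-tree* is a $w$-tree with rounds in $\{s_i,s_{i+1},\ldots\}$, in which all leaves below each internal node $v$ are within $2w/\sqrt{t_v}$ of $\theta_v$. A single leaf is an $i$-tree for every $i$, with cost zero.

Let $b_i=\sum_{j<i}a_{s_j}$. We choose the intervals round by round and maintain the following property:

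$$\text{every $i$-tree has a leaf with }b_i(\mu)+\operatorname{cost}(\mu)\le\alpha. \tag{6}$$

It holds for $i=1$ because $w>\Gamma_T(B)$. Applied to single leaves, it gives $b_i\le\alpha$ for all $i$, which is the required budget bound.

Assume (6) for $i$ and put $s=s_i$. In an $(i+1)$-tree with more than one leaf, all leaves are within $2/(w^2\sqrt s)$ of the root's simulator. They therefore lie in $[1/8,7/8]$ and have diameter at most $4/(w^2\sqrt s)$.

**Step 2: Keep the candidates that cannot afford exclusion.** For $\theta\in B$, call an $(i+1)$-tree *$\theta$-critical* if each of its leaves satisfies

$$|\mu-\theta|\le2w/\sqrt s\qquad\text{and}\qquad b_i(\mu)+p_s(\theta,\mu)+\operatorname{cost}(\mu)>\alpha.$$

Let $U_\theta$ be the set of all leaves of $\theta$-critical trees. It contains $\theta$, because $p_s(\theta,\theta)=1$.

Suppose two points of $U_\theta$ were more than $(w\sigma_\theta+8/w^2)/\sqrt s$ apart. By the diameter bound, the leaf sets of their trees would be separated by at least $w\sigma_\theta/\sqrt s$. Joining the two trees under a root labelled $(\theta,s)$ would produce an $i$-tree violating (6).

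So $U_\theta$ has diameter at most $(w\sigma_\theta+8/w^2)/\sqrt s$. Let $J(\theta,s)$ be its hull, extended by $\sqrt{w/s}$ at both ends. Then (3) holds.

**Step 3: Restore the invariant.** Suppose every leaf of some $(i+1)$-tree has $b_i+a_s+\operatorname{cost}>\alpha$. This tree is also an $i$-tree, so (6) implies that some leaf is charged at round $s$. Among all pairs in which a simulator charges a leaf at that round, choose $(\theta,\mu_0)$ to maximize $p_s(\theta,\mu_0)$.

All leaves are within $2w/\sqrt s$ of $\theta$. If there is more than one leaf, then on their hull $\log p_s(\theta,\cdot)$ has Lipschitz constant at most

$$\sup_\mu\frac{s|\mu-\theta|+13\sqrt s}{\mu(1-\mu)}\le10(2w+13)\sqrt s.$$

It therefore varies over the leaves by at most $40(2w+13)/w^2\le\log2$. Every leaf $\mu$ consequently satisfies

$$a_s(\mu)\le\tfrac12p_s(\theta,\mu_0)\le p_s(\theta,\mu).$$

The tree is thus $\theta$-critical, so $\mu_0\in U_\theta\subset J(\theta,s)$. This contradicts the fact that $\theta$ charges $\mu_0$. Hence (6) holds for $i+1$. ∎

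## C. Proof of Proposition 1

Successive rounds in one residue class have ratio at least $\frac12(1+1/w)^{\lfloor w^2\rfloor}\ge w^6$, so Lemma 2 applies. There are at most $w^2$ classes. Hence $\sum_{s\in G}a_s(\mu)\le w^2\alpha$ and $\sum_\theta\pi_\theta(\mu)\le1$.

Each wealth factor equals

$$y\,\frac\theta\mu+(1-y)\frac{1-\theta}{1-\mu}. \tag{7}$$

It is positive, and it has mean one when $\mu=\mu^*$. For $\mu^*\in(0,1)$, the process $M_t(\mu^*)$ is therefore a nonnegative martingale starting at no more than 1. Ville's inequality gives (1). For $\mu^*\in\{0,1\}$, almost surely $\mu^*=\hat\mu_t\in\mathcal C_t$ for all $t$. ∎

## D. Proof of Theorem 1

**Step 1: The lower bound.** Take a certificate that is valid for Bernoulli outcomes and has width factor $w$. Take any $w'$-tree with $w'>w$.

At each internal node $v$, there is a side on which every leaf satisfies $\mathbb P_{\theta_v}(\tau_\mu\le t_v)\ge1/4$. Otherwise $\mathcal C_{t_v}$ would contain a leaf from each side with probability above $1/2$, contradicting (2).

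Follow such sides from the root to a leaf $\mu$. Since rounds at least double along the path, Lemma 1 gives

$$\operatorname{cost}(\mu)\le\tfrac12\,\mathbb E_\mu\sum_v\frac{\tau_\mu}{t_v}\mathbf 1\{\tau_\mu\le t_v\}\le\mathbb P_\mu(\tau_\mu<\infty)\le\alpha.$$

The tree is not an obstruction. Hence $\Gamma\le w$.

**Step 2: Choose a planned interval.** Now consider Algorithm 1, with $w=\Gamma+w_0$, and suppose $|\hat\mu_t-\theta|\le3/\sqrt t$. If $t\le w^2/6$, then $|\mathcal C_t|\le1\le w\sigma_\theta/\sqrt t$, which suffices.

Otherwise let $s$ be the largest round of $G$ with $s\le(1-65/\sqrt w)t$. The spacing of $G$ gives $t/s\le1+C/\sqrt w$. By (3), it is enough to prove $\mathcal C_t\subset J(\theta,s)$. This interval contains $\hat\mu_t$. It remains to show that $M_t(\mu)\ge1/\alpha$ for every $\mu\in(0,1)\setminus J(\theta,s)$.

**Step 3: Find a funded bet.** We claim that $\theta$ charges $\mu$ at some round $s'\le s$ of $G$. If $|\mu-\theta|\le w/\sqrt s$, take $s'=s$. Otherwise take the largest $s'\in G$ with $|\mu-\theta|\le w/\sqrt{s'}$, which exists because $1\in G$. Consecutive rounds of $G$ have ratio at most 2, so

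$$|\mu-\theta|>w/\sqrt{2s'}>|J(\theta,s')|.$$

Thus $\mu\notin J(\theta,s')$, proving the claim.

Line 3 of the algorithm therefore funds a simulator $\theta'$ between $\theta$ and $\mu$, possibly $\theta$ itself, with

$$\pi_{\theta'}(\mu)\ge\frac{p_{s'}(\theta',\mu)}{4w^2\alpha},\qquad|\theta'-\mu|\ge\sqrt{w/s'}\ge\sqrt{w/t}.$$

Evaluate $d$ and $\ell$ at $(\theta',\mu)$. By (5), we have $td\ge2w$ and $\sqrt t\,|\ell|\le4td/\sqrt w$.

**Step 4: Show that this bet wins enough.** Apply concavity of the logarithm to (7). The logarithm of the product belonging to $\theta'$ is at least

$$t\big[d+(\hat\mu_t-\theta')\ell\big]\ge td-3\sqrt t\,|\ell|,$$

where we used $(\theta-\theta')\ell\ge0$. Combining this with Step 3 and $t-s'\ge65t/\sqrt w$,

$$\log(\alpha M_t(\mu))\ge(t-s')d-16\sqrt t\,|\ell|-\log(4w^2)\ge\frac{td}{\sqrt w}-\log(4w^2).$$

The right side is at least $2\sqrt w-\log(4w^2)>0$. This proves (4). Hoeffding's inequality then gives (2). ∎

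## E. Proof of Theorem 2

By Theorem 1, it suffices to estimate $\Gamma_T(B)$. Write $u=\sqrt t\,|\mu-\theta|/\sigma_\theta$ for the distance in standard errors. From (5) and Taylor expansion,

$$p_t(\theta,\mu)\le e^{-2t(\mu-\theta)^2}\le e^{-3u^2/8}, \tag{8}$$

$$-\log p_t(\theta,\mu)=\tfrac12u^2\big(1+O(|\mu-\theta|)\big)+O(u)\qquad\text{if }|\mu-\theta|\le\tfrac18. \tag{9}$$

For large $w$ we also have

$$p_t(\theta,\mu)\le Ce^{-z^2/2}\qquad\text{if }t\ge w^6\text{ and }0\le z\le\min(u,w). \tag{10}$$

Indeed, $td$ increases as $\mu$ moves away from $\theta$, and it equals $z^2/2+O(z^3/\sqrt t)$ where $u=z$.

Fix $\delta\in(0,1/2)$. At the end we let $\delta\to0$.

**Step 1: A chain gives an obstruction.** Choose an integer $q$ with $2^{-q}\le\delta$. Keep every $q$-th term in the middle third of a longest chain. For large $N$, this leaves $m\ge N/(4q)$ terms which, after relabelling, satisfy

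$$r_{i+1}\le\delta r_i,\qquad 2^{N/4}T^{-1/2}\le r_i\le2^{-N/4}.$$

Put $z=(1-\delta)\sqrt{2\log N}$ and $t_i=\lceil z^2\sigma_{\theta_i}^2/r_i^2\rceil$. These rounds at least double and do not exceed $T$.

Label node $i$ by $(\theta_i,t_i)$. One child is the leaf $\theta_i$. The other is node $i+1$, or the leaf $x$ if $i=m$. All leaves on this second side are within $\delta r_i$ of $x$. Ordering the two sides by position gives a $(1-\delta)z$-tree.

Each leaf $\theta_i$ costs at least 1. By (9), the leaf $x$ costs at least $mN^{-(1-\delta)^2-o(1)}$, which tends to infinity. Hence $\Gamma_T(B)\ge(1-\delta)^2\sqrt{2\log N}$ for large $N$.

**Step 2: Three estimates for the upper bounds.** Given a $w$-tree with $w$ large, we will descend to a leaf of cost at most $\alpha$.

*Early nodes.* Call $v$ early if $t_v<w^6$, and late otherwise. At any node, all leaves on one side have $u\ge w/2$. At early nodes we always take such a side. By (8), their total contribution is at most $(1+6\log_2w)e^{-3w^2/32}=o(1)$.

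*Leaves far from the bank.* Choose $L=L(\alpha)\ge1$ with $\sum_{j\ge0}\exp(-2^{j+1}L^2)\le\alpha/2$. Call a leaf *attached* at $v$ if it is within $L/\sqrt{t_v}$ of $B$. By (8) and the doubling of rounds, the ancestors at which a leaf is not attached contribute at most $\alpha/2$.

*Counting scales.* Fix a leaf $\mu$ and $5L\le z\le w$. We claim that

$$\text{the late ancestors at which $\mu$ is attached and $u\ge z$ contribute at most }CNe^{-z^2/2}. \tag{11}$$

Let $x$ be a point of $B$ nearest to $\mu$. At such an ancestor, $|\mu-x|\le L/\sqrt{t_v}\le|\mu-\theta_v|/2$. Thus $r_v=|\theta_v-x|$ is positive, is at least $T^{-1/2}$, and lies between $\frac12$ and $\frac32$ times $|\mu-\theta_v|$.

The values $r_v$ occupy at most $2N$ ranges $(2^{-j-1},2^{-j}]$, because occupied ranges of equal parity yield a chain. Within one range, the distances $|\mu-\theta_v|$ differ by a factor of at most 6. The $k$-th ancestor in that range therefore has $u\ge c2^{k/2}z$. Use (10) for the first $O(1)$ ancestors and (8) for the rest. Each range contributes at most $Ce^{-z^2/2}$, proving (11).

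**Step 3: The bound through balance.** Take $z=(1+\delta)\sqrt{2\log N}$ and $w=\beta z+10L$.

Suppose both sides of a late node $(\theta,t)$ had an attached leaf with $u<z$. The nearest bank points to these leaves would be within $(z\sigma_\theta+L)/\sqrt t$ of $\theta$. They would also be at least $(w\sigma_\theta-2L)/\sqrt t$ apart. The definition of $\beta$ would give

$$w\le\beta z+4L/\sigma_\theta<\beta z+10L,$$

a contradiction. So we can always take a side whose attached leaves all have $u\ge z$. By Step 2, the final leaf costs at most $\alpha/2+o(1)$. Hence $\Gamma_T(B)\le w$ for large $N$.

This argument remains correct if $N$ is replaced by any larger number. In particular, $\Gamma_T(B)$ is finite for every bank.

**Step 4: The bound through halving.** Keep the same $z$, and set

$$z'=\sqrt{2\log\log K}+\delta\sqrt{2\log N},\qquad w=z+z'.$$

To each side of a late node $v$, assign the set of bank points within $L/\sqrt{t_v}$ of some leaf on that side. The two sets are disjoint, since $w\sigma_{\theta_v}>2L$. Both sets at the next node are contained in the set of the side chosen.

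Take the side with the smaller set if all its leaves have $u\ge z'$. Otherwise take the other side, where every leaf has $u\ge w-z'=z$.

A move of the first kind can enter a nonempty set at most $\log_2K$ times. If it enters an empty set, the final leaf is not attached at that node. Bound the attached moves of the first kind by (10), and those of the second kind by (11). The final leaf costs at most

$$\alpha/2+o(1)+C(\log_2K)e^{-z'^2/2}+CNe^{-z^2/2}=\alpha/2+o(1).$$

Hence $\Gamma_T(B)\le z+z'$ for large $N$. ∎

## F. Proof of Theorem 3

**Step 1: Construct two banks.** Fix $\gamma\ge1$ and let the integer $n$ tend to infinity. Put $m=\lceil n^\gamma\rceil$ and $\xi=\sqrt\gamma/(1+\sqrt\gamma)$.

Form the tree of binary words in which a word becomes a leaf as soon as it has $m$ zeros or $n$ ones. For a word $v=v_1\cdots v_j$, define

$$x_v=\tfrac14+\sum_{i\le j}v_in^{-i},\qquad\rho_v=n^{-j-1},\qquad\theta_v=x_v+\xi\rho_v.$$

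Let $B^0$ consist of the values $x_v$ at leaves. Let $B^1$ also include $\theta_v$ for every internal node. Below an internal node $v$, the left and right leaves lie respectively in

$$x_v+\Big[0,\frac{\rho_v}{n-1}\Big]\qquad\text{and}\qquad x_v+\rho_v+\Big[0,\frac{\rho_v}{n-1}\Big]. \tag{12}$$

The tree has $\binom{m+n}{n}$ leaves, a number between $2^n$ and $(m+n)^n$. So $\log\log K\sim\log n$ for both banks.

Take the leaf $0^m$ as $x$, and one leaf below each word $0^j1$ with $0\le j<m$. This is a chain of length $m$. Conversely, distinct points of either bank are at least $n^{-(m+n)}$ apart for large $n$, so $N=O(m\log n)$. Thus $\log N\sim\gamma\log n$ for both banks.

**Step 2: The bank $B^0$ attains the lower end.** Take $x\le\theta\le x'$ in $B^0$ with $x<x'$, and let $v$ be the last common ancestor of $x$ and $x'$. The leaves are in lexicographic order, so $\theta$ is also below $v$.

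By (12), $\theta$ is within $\rho_v/(n-1)$ of one of $x,x'$, and at least $\rho_v(n-2)/(n-1)$ from the other. Hence $\beta\le1+1/(n-2)$. Theorem 2 gives $W_\infty(B^0)\sim\sqrt{2\log N}$.

**Step 3: The bank $B^1$ attains the upper end.** Fix $\delta\in(0,1)$ and put

$$w=(1-\delta)(1+\sqrt\gamma)\sqrt{2\log n},\qquad t_v=\lceil w^2\sigma_{\theta_v}^2/\rho_v^2\rceil.$$

By (12), the labels $(\theta_v,t_v)$ make the word tree a $(1-o(1))w$-tree. Uniformly over nodes, left leaves have $u=(\xi+o(1))w$ and right leaves have $u=(1-\xi+o(1))w$. By (9), their prices are respectively

$$m^{-(1-\delta)^2+o(1)}\qquad\text{and}\qquad n^{-(1-\delta)^2+o(1)}.$$

Every path to a leaf turns left $m$ times or right $n$ times. The smallest leaf cost therefore tends to infinity, and the tree is an obstruction. Letting $\delta\to0$ and applying Theorem 1 gives

$$W_\infty(B^1)\ge(1-o(1))(1+\sqrt\gamma)\sqrt{2\log n}.$$

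This matches the upper bound of Theorem 2 and proves (a).

**Step 4: Dense banks contain the same obstruction.** Take $\gamma=1$, so that $m=n$. Every internal node has $\rho_v\ge n^{1-2n}$. The estimates of Step 3 are therefore unchanged if each $\theta_v$ moves by at most $n^{-2n}$. All rounds are at most $n^{4n}$ for large $n$.

Choose $n=\lfloor\log H/(2\log\log H)\rfloor$. Then $n^{2n}\le H$ and $\log n\sim\log\log H$. Moving each $\theta_v$ to a nearest point of $B$ proves (b).

**Step 5: Every bank has $N\ge\log_4K$ when $T=\infty$.** Start with $S_1=B$. While $S_i$ has diameter $D_i>0$, divide its hull into four equal closed intervals. Let $S_{i+1}$ be the points of $S_i$ in a most populated one. Let $\theta_i$ be an endpoint of $S_i$ at distance at least $D_i/2$ from that interval.

Each step removes $\theta_i$ and keeps at least a quarter of the points. The process thus ends at a single point $x$ after at least $\log_4K$ steps. Since $D_i/2\le|\theta_i-x|\le D_i$ and $D_{i+1}\le D_i/4$, these points form a chain.

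**Step 6: Prove (c).** For the best bank, the lower bound follows from Step 5 and Theorem 2. For the upper bound, take any $K$ points of $B^0$ with $\gamma=1$ and $n=\lceil\log_2K\rceil$. Removing simulators cannot increase $W_\infty$.

For the evenly spaced bank, (b) with $H=K$ gives the lower bound. Theorem 2 with $N\le1+\log_2K$ gives the upper bound.

For the worst bank, Theorem 2 with $N\le K-1$ gives the upper bound. The bank $\{1/2\}\cup\{1/2+2^{-i}:2\le i\le K\}$ has $N=K-1$, so it attains that bound. ∎

## G. Proof of Corollary 1

If one valid certificate has width factor $w$ at $K$ rates, those rates form a bank with $W_\infty\le w$. Conversely, any bank with $W_\infty<w$ admits such a certificate. The first row of Theorem 3(c) now gives the stated count.

For a given certificate, only finitely many rates in $I$ have each integer width factor. So only countably many have a finite one.

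Conversely, let $S=\{\theta_1,\theta_2,\ldots\}$. Run Algorithm 1 for the bank $\{\theta_k\}$ at level $\alpha2^{-k}$, and intersect the certificates over $k$. The intersection is valid by a union bound. By Theorem 1 and the finiteness of $\Gamma$, it has a finite width factor at every $\theta_k$. ∎
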